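# Sharp dimension-free complexity of trust-region methods for convex single- and multiobjective optimization without bounded level sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Complexity bounds for trust-region methods on convex problems usually depend on the radius of the initial level set. We determine the complexity when the distance from the starting point to a solution is controlled instead. We study the multiobjective method of Villacorta et al., which is the classical method when there is one objective. Suppose that the objectives are convex with Lipschitz gradients, their maximum attains its minimum, the subproblems are solved exactly, and the model Hessians have eigenvalues in $[a,b]$ with $a>0$. Let $\eta_1$ be the acceptance threshold and put
$$p=1+\frac{(\sqrt b-\sqrt a)^2}{\eta_1\sqrt{ab}}.$$
We prove dimension-free bounds of $\mathcal O(\epsilon^{-p})$ for the optimality gap of the maximum and $\mathcal O(\epsilon^{-2p/(p+1)})$ for Pareto criticality. If $a<b$ and the radius is not reduced after accepted steps, both bounds are attained, already with one objective and exact Hessians. Exponents arbitrarily close to these occur in dimension $\mathcal O(\log\epsilon^{-1})$, whereas in a fixed dimension $p$ can be replaced by any number greater than one. An analogous sharp dimension-free result holds for Armijo backtracking.

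We also construct $C^\infty$ convex functions that have bounded derivatives and attain their minimum, but on which two classical methods converge to a nonoptimal value. These are the trust-region Newton method with uncapped radius in $\mathbb R^2$, and steepest descent with exact line search in $\mathbb R^4$.

**Keywords:** trust-region methods, multiobjective optimization, worst-case complexity, convex optimization, unbounded level sets, exact line search

**AMS Subject Classification (2020):** 90C25, 90C29, 90C30, 90C60

## 1 Introduction

Descent methods for multiobjective optimization obtain their steps from subproblems that involve all the objectives, so that no weights have to be fixed beforehand. Examples are the steepest descent method of [1] and the trust-region method TRMP of [2]. With one objective they reduce to classical algorithms, and their analyses inherit the classical assumptions. This paper is about one of these assumptions, the boundedness of the initial level set.

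We consider
$$\min_{x\in\mathbb R^n}F(x)=(f_1(x),\dots,f_m(x)),\tag{1}$$
where each $f_i$ is convex and has a Lipschitz gradient. TRMP measures progress by $\phi=\max_i f_i$. We study its worst-case complexity (WCC), that is, the number of iterations needed to bring the optimality gap of $\phi$, or the Pareto criticality measure, below $\epsilon$.

For $m=1$, gradient descent with a suitable constant stepsize needs $\mathcal O(\epsilon^{-1})$ iterations for either task. The constant depends only on the Lipschitz constant and on the distance $R$ from the starting point to a minimizer [3, 4]. Trust-region methods need $\mathcal O(\epsilon^{-2})$ iterations to reach a small gradient on nonconvex problems [5]. Under convexity, bounds of $\mathcal O(\epsilon^{-1})$ are known for trust-region, regularization and variable metric methods [6, 7, 8, 9]. In these bounds, however, $R$ is replaced by a bound on the distance to the solutions over the whole initial level set. This quantity may be arbitrarily larger than $R$, or infinite. Recent analyses continue to assume a bounded level set [10].

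The assumption can be removed for steepest descent with Armijo stepsizes [11, 12], and for variable metric methods whose changes of metric are summable [13, 14]. Those arguments do not cover model Hessians that vary freely between fixed bounds. Whether descent methods reach the optimal value at all without bounded level sets was already studied by Todd [15]. With exact line search, the iterates of steepest descent are known not to converge in general [16, 17], but in those examples the function values converge to the minimum. Failures of Newton's method with line search are given in [18].

For $m\ge2$, the WCC of gradient descent is analyzed in [19], and oracle lower bounds are discussed in [20]. For TRMP, a nonconvex bound of $\mathcal O(\epsilon^{-2})$ is proved in [21]. The closest work to ours, and our starting point, is that of Garmanjani [22], which states a bound of $\mathcal O(\epsilon^{-1})$ for convex components when $\phi$ has a bounded level set (see Remark 2.1).

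We show that replacing the radius of the level set by $R$ changes the exponent, and we compute the new one. Suppose that the subproblems are solved exactly, that the model Hessians have eigenvalues in $[a,b]$ with $a>0$, and that a step is accepted when it achieves a fraction $\eta_1$ of the predicted reduction. Put
$$\sigma=\frac{a+b}{2\sqrt{ab}},\qquad c=\frac{\eta_1}{2},\qquad p=1+\frac{\sigma-1}{c}.\tag{2}$$
Our results are the following.

1. TRMP needs $\mathcal O(\epsilon^{-p})$ iterations for the optimality gap and $\mathcal O(\epsilon^{-2p/(p+1)})$ for criticality, with constants independent of $n$ and $m$ (Theorems 3.1 and 3.2).
2. For $a<b$, both bounds are attained up to constants if accepted steps do not reduce the radius (Theorem 4.1). The same exponents are sharp for variable metric methods with Armijo backtracking, where $c$ is the Armijo constant (Corollary 4.1).
3. Logarithmic dimension suffices to approach these exponents. In a fixed dimension, $p$ can be replaced by any number greater than one (Theorems 5.1 and 5.2).
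4. Without the lower bound $a$, or without the acceptance test, the optimal value may never be approached. This happens for the trust-region Newton method with uncapped radius in $\mathbb R^2$ and for steepest descent with exact line search in $\mathbb R^4$ (Theorems 6.1 and 6.2).

Thus the acceptance threshold and the conditioning of the models, which affect only the constants in the classical bounds, now determine the exponents. For $b/a=4$ and $\eta_1=0.1$, the two complexities are of order $\epsilon^{-6}$ and $\epsilon^{-12/7}$. We are not aware of earlier sharp exponents of this kind, or of earlier examples with the properties in item 4.

Our upper bound controls the product of the distance to a minimizer and a power of the optimality gap. Products of this type appear in the analysis of greedy approximation [23]. The passage from function values to criticality is Nesterov's argument [4], also used in [8, 22]. Our examples use Huber functions, as in [24], and interpolation of prescribed iterates, as in [25].

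Section 2 presents the algorithm and its basic estimates. The upper bounds are proved in Section 3 and their sharpness in Section 4. Section 5 treats the dimension, Section 6 contains the two counterexamples, and Section 7 concludes.

**Notation.** Vector norms are Euclidean and matrix norms are spectral. We write $u^\top v$ for the inner product, also in $\ell^2$. The closed ball with center $x$ and radius $r$ is $B(x;r)$, and $\preceq$ is the semidefinite order. For $\alpha\ge0$, the Huber function $h(t;\alpha)$ equals $t^2/2$ if $|t|\le\alpha$, and $\alpha|t|-\alpha^2/2$ otherwise. A mollifier is an even $C^\infty$ probability density with compact support.

## 2 TRMP algorithm and some preliminary results

The criticality measure of [1] is
$$\omega(x)=-\min_{\|d\|\le1}\max_i\nabla f_i(x)^\top d.\tag{3}$$
It vanishes exactly at the Pareto critical points, which include the minimizers of $\phi$. For $m=1$ it is the norm of the gradient.

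At iteration $k$, TRMP uses the subproblem
$$\min_{\|d\|\le\Delta_k}\ m_k(d):=\max_i\{f_i(x_k)+\nabla f_i(x_k)^\top d\}+\tfrac12d^\top H_kd.\tag{4}$$

**Algorithm 2.1 (TRMP [2], with exact steps)**

**Step 0: Initialization.** Choose $x_0$, a symmetric $H_0$, $\Delta_0>0$, $0<\eta_1\le\eta_2<1$ and $0<\gamma_1\le\gamma_2<1<\gamma_3$. Set $k=0$.

**Step 1: Step calculation.** Let $d_k$ solve (4), and put $\mathrm{pred}_k=m_k(0)-m_k(d_k)$. Stop if $\mathrm{pred}_k=0$.

**Step 2: Acceptance test.** Put $\rho_k=(\phi(x_k)-\phi(x_k+d_k))/\mathrm{pred}_k$. Set $x_{k+1}=x_k+d_k$ if $\rho_k\ge\eta_1$, and $x_{k+1}=x_k$ otherwise.

**Step 3: Update.** Choose
$$\Delta_{k+1}\in\begin{cases}[\Delta_k,\gamma_3\Delta_k)&\text{if }\rho_k\ge\eta_2,\\ [\gamma_2\Delta_k,\Delta_k]&\text{if }\eta_1\le\rho_k<\eta_2,\\ [\gamma_1\Delta_k,\gamma_2\Delta_k]&\text{if }\rho_k<\eta_1.\end{cases}$$
Choose a symmetric $H_{k+1}$, increase $k$ by one and go to Step 1.

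Iteration $k$ is *successful* if $\rho_k\ge\eta_1$. We denote by $\mathcal S_\ell$ the set of successful iterations $k<\ell$.

**Assumption 2.1** *Each $f_i$ is convex and has an $L$-Lipschitz gradient. The function $\phi$ has a minimizer $x_*$ with $\|x_0-x_*\|\le R$.*

**Assumption 2.2** *There are constants $0<a\le b$ such that $aI\preceq H_k\preceq bI$ for all $k$.*

We write $\Theta_k=\phi(x_k)-\phi(x_*)$. If $\Theta_k=0$, then $\omega(x_k)=0$ as well, so only iterations with $\Theta_k>0$ need to be counted.

**Remark 2.1** In [22] the step is only required to satisfy a Cauchy-type decrease condition in terms of $\omega(x_k)$. For $m\ge2$ this does not suffice for the bounds stated there. Their proof uses [22, Lemma 3.1], according to which $\omega(x)$ is the norm of a subgradient of $\phi$, and this can fail when some component is inactive.

For example, take $f_{1,2}(x)=\frac12\|x\pm(1,0)\|^2$. At $x=(u,v)$ with $0<u<1$ we have $\omega(x)=|v|$ and $\partial\phi(x)=\{(u+1,v)\}$. With $H_k=I$ the model is exact. Starting from $(1/2,2\epsilon)$, the steps $(-4\epsilon^2,0)$ each reduce the model by at least $\omega^2$, and yet $\omega=2\epsilon$ for $\lfloor1/(8\epsilon^2)\rfloor$ iterations. We therefore use exact steps, and we rely on no result of [22]. For $m=1$ the usual inexact steps are allowed (Remark 3.1).

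The first lemma bounds the predicted reduction from below.

**Lemma 2.1** *Let Assumptions 2.1 and 2.2 hold. Then*
$$\mathrm{pred}_k\ge\frac\xi2\min\Big\{\Delta_k,\frac\xi b\Big\}\tag{5}$$
*in each of the following cases:*

*(i) $0<\xi\le\omega(x_k)$;*

*(ii) $0<\xi\le\Theta_k/r$, where $r\ge\max\{\|x_k-x_*\|,\sqrt{\Theta_k/b}\}$.*

**Proof.** Put $t=\min\{\Delta_k,\xi/b\}$. In case (i), let $d$ be $t$ times a solution of (3). In case (ii), let $d=(t/r)(x_*-x_k)$, and note that $t/r\le\Theta_k/(br^2)\le1$. In both cases $\|d\|\le t$, and the maximum in (4) is at most $\phi(x_k)-t\xi$; in case (ii) this follows from convexity. Hence $\mathrm{pred}_k\ge t\xi-bt^2/2\ge t\xi/2$. ■

The next lemma is the standard control of the radius and of the unsuccessful iterations.

**Lemma 2.2** *Let Assumptions 2.1 and 2.2 hold, and let (5) hold with the same $\xi>0$ for all $k<\ell$. Put $\kappa_1=\gamma_1\min\{1/b,(1-\eta_2)/L\}$. Then*
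$$\Theta_k-\Theta_{k+1}\ge\frac{\eta_1\xi}{2}\min\{\Delta_0,\kappa_1\xi\}\quad\text{for all }k\in\mathcal S_\ell,$$
*and*
$$\ell\le|\mathcal S_\ell|+\frac{|\mathcal S_\ell|\log\gamma_3+\log\max\{1,\Delta_0/(\kappa_1\xi)\}}{\log(1/\gamma_2)}.$$

**Proof.** We have $\phi(x_k+d_k)\le m_k(d_k)+L\Delta_k^2/2$. If $\Delta_k\le\kappa_1\xi/\gamma_1$, then (5) gives $1-\rho_k\le L\Delta_k/\xi\le1-\eta_2$, and the radius does not decrease. By induction, $\Delta_k\ge\min\{\Delta_0,\kappa_1\xi\}$ for $k\le\ell$. The first claim now follows from (5). The second follows from $\Delta_\ell\le\Delta_0\gamma_3^{|\mathcal S_\ell|}\gamma_2^{\ell-|\mathcal S_\ell|}$. ■

Finally, we record the geometry of an accepted step.

**Lemma 2.3** *Let Assumptions 2.1 and 2.2 hold, and let $\sigma$ and $c$ be given by (2). At each successful iteration there are $g_k\in\mathbb R^n$ and $e_k\ge0$ such that, with $w_k=-g_k^\top d_k$,*
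$$\phi(y)\ge\phi(x_k)-e_k+g_k^\top(y-x_k)\quad\text{for all }y,\tag{6}$$
$$\|g_k\|\|d_k\|\le\sigma w_k,\qquad a\|d_k\|^2\le w_k,\tag{7}$$
$$\Theta_k-\Theta_{k+1}\ge c\,(w_k+e_k).\tag{8}$$

**Proof.** The optimality conditions for (4) give a multiplier $\mu\ge0$ and convex weights $\lambda_i$, supported on the linearizations that are active at $d_k$, such that
$$g_k:=\sum_i\lambda_i\nabla f_i(x_k)=-(H_k+\mu I)d_k.$$
Put $e_k=\phi(x_k)-\sum_i\lambda_if_i(x_k)$. Convexity gives (6). Moreover, $w_k\ge d_k^\top H_kd_k\ge a\|d_k\|^2$, so that
$$\mathrm{pred}_k=e_k+w_k-\tfrac12d_k^\top H_kd_k\ge\tfrac12(w_k+e_k).$$
This gives (8).

The matrix $M=H_k+\mu I$ has eigenvalues in $[a',b']=[a+\mu,b+\mu]$. From $(M-a'I)(b'I-M)\succeq0$ we obtain Kantorovich's inequality
$$2\sqrt{a'b'}\,\|g_k\|\|d_k\|\le\|g_k\|^2+a'b'\|d_k\|^2\le(a'+b')w_k.$$
Since $b'/a'\le b/a$, this proves (7). ■

## 3 WCC of TRMP algorithm without bounded level sets

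A step that deviates from the negative gradient can move the iterate away from $x_*$. The key lemma shows that this drift is limited by a power of the optimality gap.

**Lemma 3.1** *Let $\phi$ be convex with a minimizer $x_*$, and let $\|x_0-x_*\|\le R$. Suppose that the steps $d_k=x_{k+1}-x_k$ of a sequence satisfy (6)–(8), with $e_k\ge0$, for some $\sigma\ge1$, $c\in(0,1)$ and $a>0$. Put $p=1+(\sigma-1)/c$. Then, whenever $\Theta_k>0$,*
$$\|x_k-x_*\|\le D\Big(\frac{\Theta_0}{\Theta_k}\Big)^{(p-1)/2},\qquad D:=R+\frac4c\sqrt{\frac{\Theta_0}{a}}.\tag{9}$$

**Proof.** Assume $x_*=0$ and put $t_k=1-\Theta_{k+1}/\Theta_k$. Call step $k$ *slow* if $t_k\le c/2$, and *fast* otherwise.

By (7) and (8), $\|d_k\|^2\le(\Theta_k-\Theta_{k+1})/(ca)$. Hence $\sum_k\|d_k\|^2\le\Theta_0/(ca)$. For a fast step the same estimate gives
$$\|d_k\|\le\frac{\sqrt2\,(\Theta_k-\Theta_{k+1})}{c\sqrt{a\Theta_k}}\le\frac{2\sqrt2}{c\sqrt a}\big(\sqrt{\Theta_k}-\sqrt{\Theta_{k+1}}\big).$$
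The fast steps therefore have total length at most $(2\sqrt2/c)\sqrt{\Theta_0/a}$.

For a slow step, (8) gives $w_k+e_k\le\Theta_k/2$. Taking $y=0$ in (6), we obtain
$$g_k^\top x_k\ge\Theta_k-e_k\ge\frac{\Theta_k}2,\qquad \frac{w_k}{g_k^\top x_k}\le\frac{w_k}{\Theta_k-e_k}\le\frac{w_k+e_k}{\Theta_k}\le\frac{t_k}{c}.\tag{10}$$
The eigenvalues of $g_kd_k^\top+d_kg_k^\top$ are at most $\|g_k\|\|d_k\|+g_k^\top d_k$. By (7),
$$2(g_k^\top x_k)(d_k^\top x_k)\le(\sigma-1)w_k\|x_k\|^2.$$
Together with (10), this gives $2d_k^\top x_k\le(p-1)t_k\|x_k\|^2$. Since $1+(p-1)t\le(1-t)^{-(p-1)}$ for $0\le t<1$, we get
$$\|x_{k+1}\|^2\le\Big(\frac{\Theta_k}{\Theta_{k+1}}\Big)^{p-1}\|x_k\|^2+\|d_k\|^2.$$

Now put $Z_k=\|x_k\|(\Theta_k/\Theta_0)^{(p-1)/2}$. Slow steps satisfy $Z_{k+1}^2\le Z_k^2+\|d_k\|^2$, and fast steps satisfy $Z_{k+1}\le Z_k+\|d_k\|$. By induction,
$$Z_k\le\Big(R^2+\sum_{j<k,\ j\text{ slow}}\|d_j\|^2\Big)^{1/2}+\sum_{j<k,\ j\text{ fast}}\|d_j\|\le D.\qquad■$$

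By Lemma 2.3, the bound (9) holds for Algorithm 2.1, because unsuccessful iterations do not move the iterate. In the next two theorems the implied constants depend only on $L$, $a$, $b$, $R$, $\Theta_0$ and the parameters of the algorithm.

**Theorem 3.1** *Let Assumptions 2.1 and 2.2 hold. Let $p$ and $D$ be given by (2) and (9), and put $\kappa_2=\frac{\eta_1}{2}\min\{\kappa_1,\Delta_0D/\Theta_0\}$. Then Algorithm 2.1 satisfies*
$$\Theta_\ell\le\Theta_0\Big(1+\frac{p\kappa_2\Theta_0}{D^2}|\mathcal S_\ell|\Big)^{-1/p}.$$
*For $\epsilon\in(0,1)$, it reaches $\Theta_\ell\le\epsilon$ within $\mathcal O(\epsilon^{-p})$ iterations.*

**Proof.** We may assume $\Theta_\ell>0$. Put $\theta_k=\Theta_k/\Theta_0$ and $\chi_k=\Theta_0\theta_k^{(p+1)/2}/D$. Thus $\chi_k$ is $\Theta_k$ divided by the distance bound in (9), and it is nonincreasing.

Since $D^2\ge\Theta_0/b$, Lemma 2.1(ii) gives (5) with $\xi=\chi_k$ at all iterations $j\le k$. Lemma 2.2 and the inequality $\chi_k\le\Theta_0/D$ then give
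$$\Theta_k-\Theta_{k+1}\ge\kappa_2\chi_k^2\quad\text{for successful }k.\tag{11}$$
By convexity of $\theta\mapsto\theta^{-p}$,
$$\theta_{k+1}^{-p}-\theta_k^{-p}\ge p\,\theta_k^{-p-1}(\theta_k-\theta_{k+1})\ge p\kappa_2\Theta_0/D^2.$$
Summing over $\mathcal S_\ell$ proves the first claim.

If $\Theta_\ell>\epsilon$, then $|\mathcal S_\ell|=\mathcal O(\epsilon^{-p})$, and $\chi_\ell$ is at least a constant times $\epsilon^{(p+1)/2}$. Lemma 2.2 with $\xi=\chi_\ell$ gives $\ell=\mathcal O(\epsilon^{-p})$. ■

**Theorem 3.2** *Let Assumptions 2.1 and 2.2 hold. For $\epsilon\in(0,1)$, Algorithm 2.1 finds an iterate with $\omega(x_k)\le\epsilon$ within $\mathcal O(\epsilon^{-2p/(p+1)})$ iterations.*

**Proof.** Suppose that $\omega(x_k)>\epsilon$ for all $k<\ell$. By Lemmas 2.1(i) and 2.2, each iteration in $\mathcal S_\ell$ reduces $\phi$ by at least a constant times $\epsilon^2$. After $j\ge1$ successful iterations the remaining gap is $\mathcal O(j^{-1/p})$, by Theorem 3.1. Hence
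$$|\mathcal S_\ell|\le j+\mathcal O(j^{-1/p}\epsilon^{-2}).$$
Take $j=\lceil\epsilon^{-2p/(p+1)}\rceil$, and bound $\ell$ by Lemma 2.2 with $\xi=\epsilon$. ■

If the initial level set of $\phi$ is bounded, the distance bound in (9) holds with $p=1$ and a larger $D$. The same proofs then give, for exact steps, the $\mathcal O(\epsilon^{-1})$ bounds stated in [22].

**Remark 3.1** For $m=1$, both theorems also hold for the Cauchy point, the dogleg step and the truncated conjugate gradient step. Put $g=\nabla f_1(x_k)$, and consider the set of $d$ satisfying $\|g\|\|d\|\le-\sigma g^\top d$ and $d^\top H_kd\le-g^\top d$. It is convex, and it contains $0$ and the minimizer of the model over any subspace containing $g$. It therefore contains the three steps, which gives (6)–(8) with $e_k=0$. Lemma 2.1 follows from the Cauchy decrease and from $\|g\|\ge\Theta_k/\|x_k-x_*\|$.

## 4 Sharpness of the WCC bounds

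We first construct a slow sequence in a Hilbert space. The function is a sum of Huber terms, and each step is a gradient step followed by a small outward displacement. One further coordinate oscillates. It increases the predicted reduction while contributing almost nothing to the actual one, and this brings $c$ into the exponent.

**Lemma 4.1** *Let $\sigma>1$, $c\in(0,1)$, $p=1+(\sigma-1)/c$ and $\Lambda=2\sigma/(1-c)$. There are a convex function $f$ on $\mathbb R\times\ell^2$, with $\Lambda$-Lipschitz gradient and $\min f=f(0)=0$, a sequence $(x_k)_{k\ge K}$ and a constant $C>0$ with the following properties. The gradients $g_k=\nabla f(x_k)$ are pairwise distinct and, with $d_k=x_{k+1}-x_k$ and $w_k=-g_k^\top d_k$,*
$$f(x_k)-f(x_{k+1})\ge c\,w_k,\qquad\|g_k+d_k\|^2\le2(\sigma-1)w_k,\tag{12}$$
$$f(x_k)\ge Ck^{-1/p},\qquad\|g_k\|\ge Ck^{-(p+1)/(2p)}.\tag{13}$$

**Proof.** *The construction.* Put $\nu=1/p$, $\beta=1-\nu$ and $\zeta=\nu(1-c)/(4c)$, so that $\sigma-1=c\beta/\nu$. Fix an integer $K\ge\max\{p,\,8(2\sigma-1)\zeta/(c\beta)\}$. Starting from $T_K=P_K=1$, define
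$$T_{k+1}=\Big(1-\frac\nu k\Big)T_k,\quad P_{k+1}=\Big(1+\frac\beta k\Big)P_k,\quad\Gamma_k=\frac{T_k}{k},\quad z_k=\sqrt{\zeta\Gamma_k}.$$
Then $T_k$ and $P_k$ are of exact order $k^{-\nu}$ and $k^\beta$. Define $\alpha_k>0$ by
$$\alpha_k^2=\Gamma_k-\Gamma_{k+1}=\frac{(1+\nu)\Gamma_k}{k+1}.$$

Index the coordinates of $\ell^2$ by $i\ge K$. Let $G_k$ have coordinates $\alpha_i$ for $i\ge k$ and $0$ for $i<k$, so that $G_j^\top G_l=\Gamma_{\max\{j,l\}}$. Put
$$X_k=P_k\sum_{l\ge k}\frac{G_l}{P_{l+1}}.$$
The terms of this series have norm $\mathcal O(l^{-(3-\nu)/2})$, so it converges absolutely. It satisfies $X_{k+1}=(1+\beta/k)X_k-G_k$. Finally, define
$$f(t,X)=t^2+\Lambda\sum_{i\ge K}h\big(X(i);\alpha_i/\Lambda\big),\qquad x_k=\big((-1)^kz_k,\,X_k\big).$$
The function $f$ is convex and is minimized at the origin. Its gradient is $\Lambda$-Lipschitz because $\Lambda\ge2$.

*Basic identities.* We have $X_k(i)=0$ for $i<k$, and $X_k(i)\ge\alpha_iP_k/P_{k+1}\ge\alpha_i/\Lambda$ for $i\ge k$. Hence $g_k=(2(-1)^kz_k,G_k)$. These vectors are distinct because $z_k$ decreases strictly. With $A_k=G_k^\top X_k$, and using $G_k^\top X_{k+1}=A_{k+1}$, we find
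$$\begin{aligned}
&A_k=P_k\sum_{l\ge k}\frac{\Gamma_l}{P_{l+1}},&&\|X_k\|^2=P_k^2\sum_{j,l\ge k}\frac{\Gamma_{\max\{j,l\}}}{P_{j+1}P_{l+1}},\\
&A_k-A_{k+1}=\Gamma_k-\frac\beta kA_k,&&f(x_k)=z_k^2+A_k-\frac{\Gamma_k}{2\Lambda},\\
&w_k=A_k-A_{k+1}+2z_k(z_k+z_{k+1}),\quad&&\|g_k+d_k\|^2=(z_k-z_{k+1})^2+\frac{\beta^2}{k^2}\|X_k\|^2.
\end{aligned}\tag{14}$$
Since $\Gamma_l/P_{l+1}=T_l/P_l-T_{l+1}/P_{l+1}$, the first sum telescopes. Thus $A_k=T_k$ and $A_k-A_{k+1}=\nu\Gamma_k$.

*Values and decrease.* As $cp=c+\sigma-1\le\sigma$, we have $\zeta\ge1/(2\Lambda)$. Therefore $f(x_k)\ge T_k$ and $f(x_k)-f(x_{k+1})\ge\nu\Gamma_k$. Together with $\|g_k\|^2\ge\Gamma_k$, this proves (13). With $\delta_k=z_k-z_{k+1}$, (14) gives
$$w_k=\frac{\nu\Gamma_k}{c}-\zeta\alpha_k^2-\delta_k^2,\tag{15}$$
and the first inequality in (12) follows.

*The norm of $X_k$.* We claim that
$$\|X_k\|^2\le U_k:=\frac{4k-1-\nu}{2\beta}\,T_k.\tag{16}$$
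The recurrence for $X_k$ gives
$$\|X_{k+1}\|^2=(1+\beta/k)^2\|X_k\|^2-2(1+\beta/k)T_k+\Gamma_k.$$
On the other hand, expanding and using $k\ge p$,
$$(1+\beta/k)^2U_k-2(1+\beta/k)T_k+\Gamma_k-U_{k+1}=\frac{1+\nu}{2\beta}\Big(\frac\nu k-\frac{\beta^2}{k^2}\Big)T_k\ge0.$$
Hence $(U_k-\|X_k\|^2)/P_k^2$ is nonincreasing. Its limit is nonnegative because $X_k/P_k\to0$. This proves (16).

*The second inequality in (12).* We combine (14)–(16) with $2(\sigma-1)\zeta=\beta(1-c)/2$ and $\alpha_k^2\le(1+\nu)\Gamma_k/k$. The result is
$$2(\sigma-1)w_k-\|g_k+d_k\|^2\ge\frac{c\beta(1+\nu)}{2k}\Gamma_k-(2\sigma-1)\delta_k^2.$$
Since $\delta_k\le\zeta\alpha_k^2/z_k$, we have $\delta_k^2\le4\zeta\Gamma_k/k^2$. The right-hand side is therefore nonnegative, by the choice of $K$. ■

To turn these steps into Newton steps we use the convex extension theorem of [26]; see [27] for finite sets. It states the following. Let $E\subset\mathbb R^n$, and let $v:E\to\mathbb R$ and $g:E\to\mathbb R^n$ satisfy
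$$v(y)\ge v(x)+g(x)^\top(y-x)+\frac1{2L}\|g(y)-g(x)\|^2\quad\text{for all }x,y\in E.\tag{17}$$
Then some convex function on $\mathbb R^n$ with $L$-Lipschitz gradient has values $v$ and gradients $g$ on $E$. Conversely, every such function satisfies (17) [3, Theorem 2.1.5].

**Lemma 4.2** *Let $0<a<b$, $c\in(0,1)$ and $R,\Delta>0$. Put $\sigma=(a+b)/(2\sqrt{ab})$ and $p=1+(\sigma-1)/c$. There is $C>0$ such that, for every $N\ge1$, there are a dimension $n\le N+3$, a convex $f\in C^\infty(\mathbb R^n)$ and points $x_0,\dots,x_N$ with the following properties.*

*(i) $\nabla^2f\preceq\frac{2(a+b)}{1-c}I$, $\min f=f(0)=0$ and $\|x_0\|\le R$. The value $f(x_0)$ does not depend on $N$.*

*(ii) For $k\le N$ we have $aI\preceq\nabla^2f(x_k)\preceq bI$ and*
$$f(x_k)\ge C(k+1)^{-1/p},\qquad\|\nabla f(x_k)\|\ge C(k+1)^{-(p+1)/(2p)}.$$

*(iii) For $k<N$, the step $d_k=x_{k+1}-x_k$ equals $-\nabla^2f(x_k)^{-1}\nabla f(x_k)$. It satisfies $\|d_k\|\le\Delta$ and $f(x_k)-f(x_{k+1})\ge-c\,\nabla f(x_k)^\top d_k$.*

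**Proof.** Multiplying $f$ by a positive constant does not change its Newton steps. We may thus assume $ab=1$, so that $\sigma=(a+b)/2$ and $\sqrt{\sigma^2-1}=(b-a)/2$.

Restrict the function of Lemma 4.1 to the span $V$ of $(1,0)$, $(0,X_K)$ and $(0,G_k)$, $K\le k\le K+N$. Renumber the sequence so that it starts at $0$. The space $V$ has dimension at most $N+3$, and it contains $x_0,\dots,x_{N+1}$ and $g_0,\dots,g_N$. The restriction therefore has the same values and gradients at $x_0,\dots,x_N$.

By (12),
$$\|g_k+\sigma d_k\|^2=\|g_k+d_k\|^2-2(\sigma-1)w_k+(\sigma^2-1)\|d_k\|^2\le(\sigma^2-1)\|d_k\|^2.$$
In particular $d_k\ne0$, since $g_k\ne0$. Two vectors of equal norm are exchanged by a symmetric orthogonal map. Hence there is a symmetric $W_k$ on $V$ with $W_kd_k=-g_k-\sigma d_k$ and $\|W_k\|\le(b-a)/2$. The matrix $H_k=\sigma I+W_k$ satisfies $aI\preceq H_k\preceq bI$ and $H_kd_k=-g_k$.

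For $k\le N$, let $q_k$ be the quadratic with value $f(x_k)$, gradient $g_k$ and Hessian $H_k$ at $x_k$. Add the point $x_*=0$ with $q_*\equiv0$. The data at these finitely many points satisfy (17) with constant $\Lambda$. Their gradients are distinct, so with constant $2\Lambda$ the inequalities between different points are strict.

Let $\varrho$ be a mollifier supported in $B(0;r)$. Then $q_k*\varrho=q_k+\mu_k$ for a constant $\mu_k\in[0,br^2/2]$. On each ball $B(x_k;2r)$, including the one around $x_*$, prescribe the values and gradients of $q_k-\mu_k$. For small $r$ these data satisfy (17) with constant $2\Lambda$. Between different balls this follows by continuity, and within a ball it follows from $b\le2\Lambda$.

Extend the data and convolve the extension with $\varrho$. The resulting function, again called $f$, is convex and $C^\infty$. Its Hessian is at most $2\Lambda I$, it equals $q_k$ near $x_k$, and it vanishes near the origin.

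Finally, $\|x_0\|$ and the bound $\|d_k\|^2\le w_k/a\le f(x_0)/(ca)$ do not depend on $N$. Replacing $f$ by $s^2f(\cdot/s)$ and $x_k$ by $sx_k$, with a small $s>0$ independent of $N$, gives $\|x_0\|\le R$ and $\|d_k\|\le\Delta$. ■

**Theorem 4.1** *Fix $0<a<b$, $R>0$, $m\ge1$ and the parameters of Algorithm 2.1, and let $p$ be given by (2). Suppose that the radius is not reduced at successful iterations. There is $C>0$ such that, for every $N\ge1$, there is a problem in dimension $n\le N+3$ with the following properties.*

*Its components all equal a $C^\infty$ function $f$, Assumption 2.1 holds with $L=8b$, and $\Theta_0$ does not depend on $N$. With $H_k=\nabla^2f(x_k)$ we have, for all $k\le N$,*
$$aI\preceq H_k\preceq bI,\qquad\Theta_k\ge C(k+1)^{-1/p},\qquad\omega(x_k)\ge C(k+1)^{-(p+1)/(2p)}.$$
*Consequently, the dimension-free bounds of Theorems 3.1 and 3.2 are sharp up to constant factors.*

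**Proof.** Apply Lemma 4.2 with $c=\eta_1/2<1/2$ and $\Delta=\Delta_0$. Suppose that the algorithm is at $x_k$, with $k<N$ and $\Delta_k\ge\Delta_0$. The Newton step lies in the trust region, so it is the unique solution of (4), and $\mathrm{pred}_k=-\frac12\nabla f(x_k)^\top d_k$. Part (iii) gives $\rho_k\ge\eta_1$. The algorithm thus moves to $x_{k+1}$ with $\Delta_{k+1}\ge\Delta_0$. The estimates follow by induction from part (ii). ■

The constant $L=8b$ does not depend on $a$, and $p\to\infty$ as $a\to0$. Hence, if the model Hessians are only known to be positive definite and bounded above, no dimension-free bound for the optimality gap is polynomial in $1/\epsilon$. For criticality, no exponent below the nonconvex exponent $2$ is valid.

The same exponents govern backtracking line search.

**Corollary 4.1** *Let $m=1$, $f=f_1$, and let Assumptions 2.1 and 2.2 hold. Fix $c\in(0,1)$. Consider $x_{k+1}=x_k+d_k$ with $d_k=-\tau_kH_k^{-1}\nabla f(x_k)$, where $\tau_k$ is the largest number in $\{1,\frac12,\frac14,\dots\}$ for which $f(x_k+d_k)\le f(x_k)+c\,\nabla f(x_k)^\top d_k$. Put $p=1+(\sigma-1)/c$, with $\sigma$ as in (2).*

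*This method needs $\mathcal O(\epsilon^{-p})$ iterations to reach $\Theta_k\le\epsilon$, and $\mathcal O(\epsilon^{-2p/(p+1)})$ iterations to reach $\|\nabla f(x_k)\|\le\epsilon$. These bounds are dimension-free, and as such they are sharp when $a<b$ and $L\ge2(a+b)/(1-c)$.*

**Proof.** Conditions (6)–(8) hold with $g_k=\nabla f(x_k)$ and $e_k=0$, by Kantorovich's inequality and $\tau_k\le1$. The Armijo test is passed by every stepsize up to $2(1-c)a/L$. Hence
$$\Theta_k-\Theta_{k+1}\ge\frac cb\min\Big\{1,\frac{(1-c)a}{L}\Big\}\|g_k\|^2.$$
Convexity and Lemma 3.1 give $\|g_k\|\ge\chi_k$, so (11) holds with another constant. The upper bounds follow as in Theorems 3.1 and 3.2. On the functions of Lemma 4.2 the unit stepsize is accepted, which gives the lower bounds. ■

## 5 Dependence of the WCC on the dimension

The examples of Section 4 use one dimension per iteration. At an arbitrarily small loss in the exponent, logarithmically many dimensions suffice.

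**Theorem 5.1** *Under the hypotheses of Theorem 4.1, let $1<p'<p$. The estimates of that theorem hold with $p'$ in place of $p$ for problems of dimension $n\le C'\log(N+1)$, where $C'$ does not depend on $N$.*

**Proof.** Let $\sigma$ and $c$ be as in (2). Choose $c'\in(c,1/2)$ so close to $c$ that $\sigma'=1+c'(p'-1)<\sigma$. Carry out the construction of Lemma 4.1 for $(\sigma',c')$. Its Lipschitz constant is at most $4\sigma$.

Fix a small $\delta>0$, and let $\tilde\Gamma_k$ be the least integer power of $1+\delta$ that is at least $\Gamma_k$. Repeat the construction with $\tilde\alpha_k^2=\tilde\Gamma_k-\tilde\Gamma_{k+1}$, keeping $P_k$, $z_k$ and $\Lambda$ unchanged. The identities (14) remain valid for the new quantities.

By the first line of (14), $A_k$ and $\|X_k\|^2$ are multiplied by factors in $[1,1+\delta]$. Recall that $A_k=k\Gamma_k$ and $\|X_k\|^2\le2k^2\Gamma_k/\beta$. The other lines of (14) then show that each of
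$$f(x_k)-f(x_{k+1}),\qquad w_k,\qquad\|g_k+d_k\|^2$$
changes by $\mathcal O(\delta)\Gamma_k$, uniformly in $k$. We have $w_k\ge\Gamma_k/p'$, $c'>c$ and $\sigma'<\sigma$. Hence, for small $\delta$, the new sequence satisfies (12) with $(\sigma,c)$. It also satisfies (13) with $p'$, and its gradients are distinct.

Only $\mathcal O(\log(N+1))$ of the vectors $\tilde G_K,\dots,\tilde G_{K+N}$ are different. The space $V$ in the proof of Lemma 4.2 therefore has dimension $\mathcal O(\log(N+1))$. The rest of that proof, with $4\sigma$ in place of $\Lambda$, and the proof of Theorem 4.1 apply unchanged. ■

Some growth of the dimension is necessary, because a sustained outward drift requires new directions.

**Theorem 5.2** *Let Assumptions 2.1 and 2.2 hold, and let $\delta>0$. The iteration bounds of Theorems 3.1 and 3.2 hold with $1+\delta$ in place of $p$, with constants that also depend on $n$ and $\delta$.*

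**Proof.** We use the notation of the proof of Lemma 3.1 and omit unsuccessful iterations. Put $Z_k=\|x_k\|(\Theta_k/\Theta_0)^{\delta/2}$. It suffices to show that $Z_k\le C_1D$ for some $C_1=C_1(n,\delta,\sigma,c)\ge1$, since this estimate can replace (9) in Section 3.

For a slow step, put $\beta_k=g_k^\top x_k/(\|g_k\|\|x_k\|)\in(0,1]$. By (7) and (10),
$$\|d_k\|\le\frac{\sigma\beta_kt_k}{c}\|x_k\|.$$
Call a slow step *radial* if $\beta_k>\bar\beta:=c\delta/(2\sigma)$. There are then three kinds of steps.

- A slow step that is not radial has $\|x_{k+1}\|\le(1+\delta t_k/2)\|x_k\|$, so that $Z_{k+1}\le Z_k$.
- A radial step has $Z_{k+1}\le(1+\sigma/2)Z_k$.
- The fast steps increase $Z_k$ by at most $D$ in total.

Put $Q=2+\sigma/2$ and $M_i=(4Q)^iD$ for $i\ge0$. Let $k_i$ be the first radial step with $Z_{k_i}>M_i$, and put $k_i=\infty$ if there is none. Since $Z_0\le D$, the three properties give
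$$Z_k\le(1+\sigma/2)M_i+D\le QM_i\quad\text{for all }k\le k_i.\tag{18}$$

Suppose that $i<j$ and that $k=k_i$ and $l=k_j$ are finite. By (18), $l>k$ and $Z_l>4Z_k$, so that $\|x_l\|>4\|x_k\|$. By (6), (10) and $\phi(x_l)\le\phi(x_k)$,
$$g_k^\top x_l\le g_k^\top x_k+e_k\le2g_k^\top x_k.$$
Therefore
$$\frac{g_k^\top}{\|g_k\|}\Big(\frac{x_k}{\|x_k\|}-\frac{x_l}{\|x_l\|}\Big)\ge\frac{\beta_k}{2}>\frac{\bar\beta}{2}.$$
The unit vectors $x_{k_i}/\|x_{k_i}\|$ are thus more than $\bar\beta/2$ apart. Comparing volumes, there are at most $J=\lfloor(1+4/\bar\beta)^n\rfloor$ of them. Hence $k_J=\infty$, and (18) gives $Z_k\le Q(4Q)^JD$ for all $k$. ■

## 6 Convergence to a nonoptimal value

Lemma 3.1 uses two safeguards, the bounds (7) on the step and the decrease condition (8). We now show that without one of them a classical method can miss the optimal value, even in a small fixed dimension. Both examples are built with the following lemma.

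**Lemma 6.1** *Let $(x_k,v_k,g_k,H_k)$ be a countable family of points of $\mathbb R^n$, numbers, vectors and positive semidefinite matrices, with $\|g_k\|$ and $\|H_k\|$ bounded. Suppose that, for all $j\ne k$, the number $E_{jk}:=v_j-v_k-g_k^\top(x_j-x_k)$ satisfies*
$$E_{jk}\ge\|g_j\|+\|g_k\|+\|H_j\|+\|H_k\|+\|H_k\|^{1/2}\|H_k^{1/2}(x_j-x_k)\|.\tag{19}$$
*Then there is a convex $f\in C^\infty(\mathbb R^n)$, with bounded derivatives of every positive order, that has value $v_k$, gradient $g_k$ and Hessian $H_k$ at each $x_k$.*

**Proof.** Let $\varrho$ be a mollifier supported in $B(0;1/2)$, and put $\mu_k=\frac12\int y^\top H_ky\,\varrho(y)\,dy\in[0,\|H_k\|]$. Define
$$\psi_k(x)=v_k-\mu_k+g_k^\top(x-x_k)+h\big(\|H_k^{1/2}(x-x_k)\|;\|H_k\|^{1/2}\big).$$
This function is convex and has Lipschitz constant at most $\|g_k\|+\|H_k\|$. On $B(x_k;1)$ it is quadratic with Hessian $H_k$.

On $B(x_j;1)$ we have $\psi_j\ge v_j-\|g_j\|-\|H_j\|$ and, for $k\ne j$,
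$$\psi_k\le v_j-E_{jk}+\|H_k\|^{1/2}\|H_k^{1/2}(x_j-x_k)\|+\|g_k\|+\|H_k\|.$$
By (19), the function $\psi=\sup_k\psi_k$ equals $\psi_j$ on that ball. In particular, $\psi$ is finite, convex and Lipschitz. The function $f=\psi*\varrho$ has the required properties. ■

In both examples the family contains the datum $(0,0,0,0)$, which we index by $*$. This ensures that $\min f=f(0)=0$.

**Theorem 6.1** *Consider Algorithm 2.1 with $m=1$ and $H_k=\nabla^2f(x_k)$. Suppose that $\Delta_{k+1}\ge\gamma\Delta_k$ whenever $\rho_k\ge\eta_2$, for a fixed $\gamma\in(1,\gamma_3)$. There are a convex $f\in C^\infty(\mathbb R^2)$, with bounded derivatives of every positive order and $\min f=f(0)=0$, and a starting point such that every $H_k$ is positive definite, every $\rho_k$ equals $1$, and $f(x_k)\to1/4$.*

**Proof.** We number the iterates by $k\ge K$, where $K$ is large. Put
$$x_k=(k^3,k^6),\qquad g_k=(2k^{-3},-k^{-6}),\qquad u_{jk}=|j^3/k^3-1|.$$
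Then $g_k^\top(x_j-x_k)=-u_{jk}^2$. This also holds for $j=*$ if we set $u_{*k}=1$. Let $\delta_k=u_{k+1,k}\in[3/k,7/k]$, and let $n_k$ be a unit vector orthogonal to $d_k=x_{k+1}-x_k$. Define
$$v_k=\frac14+\frac12\sum_{i\ge k}\delta_i^2,\qquad H_k=\frac{g_kg_k^\top}{\delta_k^2}+k^{-14}n_kn_k^\top.$$
Since $g_k^\top d_k=-\delta_k^2\neq0$, the matrix $H_k$ is positive definite and $H_kd_k=-g_k$. Moreover, $\|g_k\|=\mathcal O(k^{-3})$ and $\|H_k\|=\mathcal O(k^{-4})$.

We verify (19). For $j>k$ we have $u_{jk}\ge\sum_{i=k}^{j-1}\delta_i$, and for $j<k$ we have $v_j-v_k\ge\delta_j^2/2$. In both cases
$$E_{jk}\ge\tfrac12\max\{u_{jk}^2,\ \delta_{\min\{j,k\}}^2\}.$$
Also $E_{j*}=v_j\ge1/4$ and, for large $K$, $E_{*k}=1-v_k\ge1/2$. For large $K$, the first four terms on the right of (19) therefore sum to at most $E_{jk}/2$.

The last term vanishes if $k=*$. Otherwise $u_{jk}\ge1/k$, and so
$$\|x_j-x_k\|\le k^6u_{jk}(3+u_{jk})\le4k^7u_{jk}^2.$$
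The last term is then at most $\|H_k\|^{1/2}(1/\delta_k+4)u_{jk}^2=\mathcal O(1/k)\,u_{jk}^2$. This is at most $E_{jk}/2$ for large $K$, and Lemma 6.1 provides $f$.

The Newton step at $x_k$ is $d_k$, and its predicted and actual reductions both equal $\delta_k^2/2$. Since $\|d_{k+1}\|/\|d_k\|\to1$, we may assume that this ratio is at most $\gamma$ for $k\ge K$. Rescale the variables so that $\|d_K\|\le\Delta_0$. By induction every Newton step lies in the trust region, and the algorithm generates the sequence $x_k$. ■

In the second example the search direction is exactly the negative gradient. The iterates move alternately in two orthogonal planes. Each step crosses a widening valley in one plane, while the position in the other plane keeps the function value high.

**Theorem 6.2** *There are a convex $f\in C^\infty(\mathbb R^4)$, with bounded derivatives of every positive order and $\min f=f(0)=0$, and a point $x_0$ with the following property. In the iteration*
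$$x_{k+1}=x_k-t_k\nabla f(x_k),\qquad t_k=\arg\min_{t\ge0}f\big(x_k-t\nabla f(x_k)\big),$$
*every line search has a unique solution, and $f(x_k)=1+2^{-k}$ for all $k\ge0$.*

**Proof.** *A planar sequence.* Put $\tau=9/10$, $B_j=1000\cdot4^j$ and $y_0=10B_0$. Define
$$\tau_j=\tau+\frac{B_j}{y_j},\qquad y_{j+1}=\frac{(1+\tau\tau_j)y_j+10\tau_jB_j}{1-\tau\tau_j},\qquad r_j=\tau y_j+2B_j.$$
By induction, $B_j/y_j\le1/10$, $\tau\le\tau_j\le1$ and $9y_j\le y_{j+1}\le29y_j$. The recurrence is equivalent to $y_{j+1}-y_j=\tau_j(r_j+r_{j+1})$. Hence, with
$$U_j=\big((-1)^jr_j,\ y_j\big),\qquad G_j=\frac8{B_j}\big((-1)^j,\ -\tau_j\big),$$
the difference $U_{j+1}-U_j$ is a positive multiple of $-G_j$.

We have $G_j^\top U_j=8$, and $G_j^\top U_i\le16\cdot4^{i-j}-8y_i/y_j$ for all $i$. If $i<j$, then $16\cdot4^{i-j}\le4$. If $i>j$, then $16\cdot4^{i-j}\le\frac{64}{9}y_i/y_j$. In both cases
$$G_j^\top(U_j-U_i)\ge4+\frac{8y_i}{9y_j}\qquad(i\ne j).\tag{20}$$

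*The data in $\mathbb R^2\times\mathbb R^2$.* Put $v_k=1+2^{-k}$ and
$$x_{2j}=(U_j,U_j),\quad x_{2j+1}=(U_{j+1},U_j),\quad g_{2j}=(G_j,0),\quad g_{2j+1}=(0,G_j).$$
Then $x_{k+1}-x_k$ is a positive multiple of $-g_k$. Moreover, $g_{k+1}^\top g_k=0$ and $\|g_k\|\le2^{-k}/40$.

Fix $k$ and put $j=\lfloor k/2\rfloor$. In the plane that supports $g_k$, only $x_k$ and (if $k\ge1$) $x_{k-1}$ have the component $U_j$. Every other $x_l$ has there a component $U_i$ with $i\ne j$, and $\|x_l\|$ is at most a constant times $y_i$. Using (20) for these $l$, we obtain
$$E_{k-1,k}=2^{-k},\qquad E_{lk}\ge3+\frac{8y_i}{9y_j},\qquad E_{*k}\ge6,\qquad E_{k*}\ge1.$$
It follows that $\iota_k:=\inf_{l\ne k}E_{lk}/\|x_l-x_k\|$ is positive, where the infimum includes $l=*$.

Take $H_k=\min\{2^{-k}/40,\ \iota_k/2\}\,I$. For every pair of indices, the first four terms on the right of (19) sum to at most half of its left side. The last term is also at most half of it. Lemma 6.1 provides $f$.

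*The line searches.* The point $x_{k+1}$ lies on the search ray from $x_k$. The derivative of $f$ along this ray vanishes at $x_{k+1}$, because $g_{k+1}^\top g_k=0$. Since $f$ is convex and $\nabla^2f(x_{k+1})$ is positive definite, $x_{k+1}$ is the unique minimizer on the ray. ■

On the same function and from the same point, gradient descent with stepsize $1/L$ reaches the minimum value at the rate $\mathcal O(1/k)$ [3].

## 7 Conclusions

We determined the dimension-free WCC of TRMP with exact steps and uniformly positive definite, bounded model Hessians, for convex problems in which $\phi$ has a minimizer. The exponents are $p$ for the optimality gap and $2p/(p+1)$ for Pareto criticality, with $p$ given by (2). They are sharp already for the classical single-objective method, and they also govern Armijo backtracking. The level-set assumption in the usual $\mathcal O(\epsilon^{-1})$ bounds therefore cannot be replaced by a bound on the initial distance to a solution. Without it, the trust-region Newton method with uncapped radius and steepest descent with exact line search can even converge to a nonoptimal value.

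Three questions remain open. The Hessians in Theorem 4.1 are bounded, but their Lipschitz constants are not controlled as $N$ grows, and the sharp exponent for exact Hessians under such control is unknown. We have not shown that specific quasi-Newton updates, such as BFGS, can generate the worst-case matrices. Finally, we do not know whether the failure in Theorem 6.2 can occur in dimension three.
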